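\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Wading through the shallows: a short proof of the limited reach of kernel gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma and Belkin showed that gradient descent with a smooth kernel can approximate only very special functions in polynomial time: their coefficients in the eigenbasis of the kernel must decay faster than any power. Under an extra assumption on the eigenfunctions, they deduced that such functions are infinitely differentiable. Their proof relies on an eigenvalue theorem of K\"uhn.

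We prove both statements from one Fourier expansion of the kernel and one application of the Cauchy--Schwarz inequality. No result on eigenvalue decay, approximation or interpolation spaces is used. The same two ingredients give smoothness directly, without eigenfunctions, wherever the reciprocal of the data density is locally integrable.
\end{abstract}

\section{Introduction}

A kernel machine with a Gaussian kernel can approximate any square integrable function, but gradient descent may take extremely long to find the approximation. Ma and Belkin~\cite{MB17} made this precise for infinitely differentiable kernels and infinite data. Their main theorem \cite[Theorem~2]{MB17} concerns targets for which accuracy $\epsilon$ is attained in a number of steps polynomial in $1/\epsilon$. It says that the eigenfunction coefficients of such a target decay super-polynomially. This limitation is the motivation for their EigenPro algorithm.

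The original proof imports its analytic content from~\cite{Kuh87} and then studies the iteration along each eigendirection. The passage from coefficient decay to smoothness \cite[Corollary~1]{MB17} needs a further assumption, that the Sobolev norms of the eigenfunctions grow polynomially.

This note has two parts. In the first we prove the theorem and its corollary from scratch. The weights of gradient descent grow at most linearly in time, so a reachable target is nearly orthogonal to every function that the kernel operator nearly annihilates. A Fourier expansion and a dimension count show that the eigenfunctions are of this kind.

In the second part we apply the same observation to localized sines and cosines. This proves smoothness with no assumption on eigenfunctions. We also show that the assumption can fail for an analytic kernel on an interval. The ingredients are classical, and Section~\ref{sec:related} describes their sources and what is saved by combining them in this way.

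\section{Gradient descent with a smooth kernel}

{\bf The kernel operator.} We work in the setting of \cite[Section~2.1]{MB17}. Let $\mu$ be a probability measure with density $\rho$ on a compact domain $\Omega\subset\mathbb{R}^p$. The symbols $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2=L^2(\Omega,\mu)$. Let $k$ be a positive definite kernel that is infinitely differentiable. As usual on a compact set, this means smooth on $V\times V$ for some bounded open $V\supset\Omega$. The self-adjoint operator
$$
\K g(x)=\int_\Omega k(x,z)g(z)\,d\mu(z)
$$
has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $e_1,e_2,\dots$.

\head{Gradient descent.} Fix a step size $0<\eta<2/\lambda_1$. For a target $f\in L^2$ the iteration is
$$
\alpha_0=0,\qquad \alpha_{t+1}=\alpha_t+\eta\,(f-\K\alpha_t).
$$
The residual $f-\K\alpha_t=(I-\eta\K)^tf$ has norm at most $\|f\|$. Each step therefore moves the weights by at most $\eta\|f\|$, and
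\begin{equation}\label{eq:weights}
\|\alpha_t\|\le \eta t\|f\|.
\end{equation}
Call $f$ {\it polynomially reachable} if there is an $M\in\mathbb{N}$ such that for every small $\epsilon>0$
\begin{equation}\label{eq:reach}
\|f-\K\alpha_t\|\le\epsilon\|f\|\quad\text{for some } t\le\epsilon^{-M}.
\end{equation}
This covers the hypothesis $f\in\mathcal{CR}_{\epsilon^{-M}}(\epsilon)$ of~\cite{MB17}, since rounding and constant factors are absorbed by increasing $M$.

\head{Fourier series.} Call a sequence {\it rapid} if its $j$th term is $O(j^{-N})$ for every $N$. The tail sums of a rapid sequence are again rapid.

Take an open cube $Q\supset V$ of side $L$. Let $\psi_1,\psi_2,\dots$ be its trigonometric system $1$, $\cos(\xi\cdot z)$, $\sin(\xi\cdot z)$, with one $\xi$ from each nonzero pair $\pm\xi\in\frac{2\pi}{L}\mathbb{Z}^p$, listed in order of increasing $|\xi|$. Then $|\psi_j|\le1$, and for $j\ge 2$ the frequency $\xi_j$ of $\psi_j$ has length comparable to $j^{1/p}$. The Fourier coefficients of $u$ are $\hat u(j)=\theta_j\int_Q u\psi_j\,dz$, where $\theta_j=(\int_Q\psi_j^2\,dz)^{-1}\le2/L^p$.

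We recall why smoothness corresponds to rapid coefficients. For $u\in C_c^\infty(Q)$, integration by parts gives
$$
|\hat u(j)|\le 2|\xi_j|^{-2r}\sup|\Delta^ru|\qquad(j\ge2,\ r\in\mathbb{N}).
$$
Conversely, if an integrable $u$ has rapid coefficients, its Fourier series converges uniformly with all derivatives. The sum is smooth and has the same coefficients as $u$, so it equals $u$ almost everywhere.

Apply this to $z\mapsto\chi(z)k(x,z)$ for a cutoff $\chi\in C_c^\infty(V)$. Each derivative is bounded uniformly in $x\in\Omega$, so
\begin{equation}\label{eq:fourier}
\chi(z)k(x,z)=\sum_{j}c_j(x)\psi_j(z),\qquad\text{where }\gamma_j=\sup_{x\in\Omega}|c_j(x)|\text{ is rapid.}
\end{equation}
In particular, the series converges uniformly.

\subsection{Test functions and coefficient decay}

The following lemma is all we need to know about gradient descent.

\begin{lemma}\label{lem:test}
Let $f$ be polynomially reachable and let $(\varphi_j)$ be a bounded sequence in $L^2$. If $\|\K\varphi_j\|$ is rapid, then so is $\ip{f}{\varphi_j}$.
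\end{lemma}

\begin{proof}
Take $\epsilon$ and $t$ as in Eq.~\ref{eq:reach}. For any $\varphi\in L^2$, Cauchy--Schwarz and Eq.~\ref{eq:weights} give
\begin{equation}\label{eq:test}
|\ip{f}{\varphi}|=|\ip{f-\K\alpha_t}{\varphi}+\ip{\alpha_t}{\K\varphi}|
\le\|f\|\big(\epsilon\|\varphi\|+\eta t\|\K\varphi\|\big).
\end{equation}
Put $\varphi=\varphi_j$ and $\epsilon=j^{-N}$. Then $t\le j^{MN}$, and both terms are $O(j^{-N})$.
\end{proof}

\begin{theorem}[{\cite[Theorem~2]{MB17}}]\label{thm:main}
If $f=\sum_ia_ie_i$ is polynomially reachable, then for each $N\in\mathbb{N}$ we have $|a_i|<i^{-N}$ for all sufficiently large $i$.
\end{theorem}

\begin{proof}
Use Eq.~\ref{eq:fourier} with $\chi=1$ on $\Omega$. Since $i-1$ homogeneous linear equations in $i$ unknowns have a nonzero solution, some unit vector $g\in\operatorname{span}(e_1,\dots,e_i)$ satisfies $\ip{g}{\psi_j}=0$ for all $j<i$. The eigenvalues on this span are at least $\lambda_i$, and $|\ip{g}{\psi_j}|\le1$ for every $j$. Hence
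\begin{equation}\label{eq:count}
\|\K e_i\|=\lambda_i\le\|\K g\|=\Big\|\sum_{j\ge i}\ip{g}{\psi_j}\,c_j\Big\|\le\sum_{j\ge i}\gamma_j .
\end{equation}
The right side is rapid, so $a_i=\ip{f}{e_i}$ is rapid by Lemma~\ref{lem:test}. In particular $a_i=O(i^{-N-1})$, which gives the claim.
\end{proof}

This completes the proof of the main theorem. Its corollary follows by termwise differentiation, as in~\cite{MB17}.

\begin{corollary}[{\cite[Corollary~1]{MB17}}]\label{cor:main}
Suppose that for each $r$ the Sobolev norm $\|e_i\|_{W^{r,2}}$ is bounded by a polynomial in $i$. Then every polynomially reachable $f$ is infinitely differentiable.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\sum_i|a_i|\,\|e_i\|_{W^{r,2}}<\infty$ for every $r$. Thus $\sum_ia_ie_i$ is a representative of $f$ lying in every $W^{r,2}$, and it is smooth by Sobolev embedding.
\end{proof}

\begin{remark}[Eigenvalue decay cannot be avoided]
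Theorem~\ref{thm:main} itself implies that $\lambda_i$ is rapid, so any proof must establish this. Indeed, $\lambda_i|1-\eta\lambda_i|^t\le\lambda_ie^{-\eta\lambda_it}\le1/(\eta t)$ when $\eta\lambda_i\le1$, and for the finitely many other $i$ the left side decays geometrically in $t$. Hence $f=\sum_i(\lambda_i/i)e_i$ has residual $O(1/t)$, and the theorem applies to it.
\end{remark}

\begin{remark}[Other measures and algorithms]
The proof of Theorem~\ref{thm:main} uses neither the density nor any regularity of $\partial\Omega$, and the bound in Eq.~\ref{eq:count} does not depend on $\mu$. Lemma~\ref{lem:test} holds, with the same proof, for any iteration in which $\|\alpha_t\|$ grows at most polynomially in $t$.
\end{remark}

\section{Smoothness without eigenfunctions}

To show that the target is smooth, we can skip the eigenbasis and estimate its ordinary Fourier coefficients. The next proof does not use Theorem~\ref{thm:main}.

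\begin{theorem}\label{thm:smooth}
Let $U\subset\Omega$ be an open subset of $\mathbb{R}^p$ on which $1/\rho$ is locally integrable. Then every polynomially reachable $f$ agrees almost everywhere on $U$ with an infinitely differentiable function.
\end{theorem}

\begin{proof}
Use Eq.~\ref{eq:fourier} with any $\chi\in C_c^\infty(U)$. Put $\varphi_j=\theta_j\chi\psi_j/\rho$ on $U$ and $\varphi_j=0$ elsewhere. Since $\int_U\chi^2/\rho\,dz<\infty$, these functions are bounded in $L^2$, and $\chi f$ is Lebesgue integrable by Cauchy--Schwarz. The density cancels against $d\mu=\rho\,dz$, leaving
$$
\K\varphi_j=c_j,\qquad \ip{f}{\varphi_j}=\widehat{\chi f}(j).
$$
By Lemma~\ref{lem:test}, $\chi f$ has rapid Fourier coefficients, so it agrees almost everywhere with a smooth function. We may take $\chi=1$ near any given point of $U$, and the claim follows.
\end{proof}

For a continuous density the theorem applies at every interior point where $\rho>0$.

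\head{The Heaviside function.} Take $\Omega=[0,2\pi]$ with the uniform measure, and let $f$ be $1$ on $(0,\pi]$ and $-1$ on $(\pi,2\pi]$. By Theorem~\ref{thm:smooth}, $f$ is not polynomially reachable with any smooth kernel. For the heat kernel on the circle, considered in~\cite{MB17}, Eq.~\ref{eq:test} gives an explicit bound. Here $\lambda_1=1$ and $\K\sin jx=e^{-sj^2}\sin jx$. If the error after $t$ steps is at most $\epsilon$, then testing with $\varphi=\sqrt2\sin jx$ for odd $j$ yields
$$
\frac{2\sqrt2}{\pi j}\le\epsilon+2te^{-sj^2}.
$$
So accuracy $\epsilon=1/(2j)$ requires at least $e^{sj^2}/(5j)$ steps.

\head{Coefficient decay alone does not give smoothness.} Keep the same domain and measure. List the positive integers as $m_1,m_2,\dots$ with $m_{2l}=2^l$, the remaining integers filling the odd places. Put
$$
w_q=e^{-(m_1+\dots+m_q)},\qquad k(x,z)=1+2\sum_{q\ge1}w_q\cos m_q(x-z).
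$$
This kernel is analytic because $w_q\le e^{-m_q}$. Its eigenvalues in decreasing order are $1,w_1,w_1,w_2,w_2,\dots$, and we may take $e_{4l}=\sqrt2\cos 2^lx$. Then $\|e_{4l}'\|=2^l$, so the assumption of Corollary~\ref{cor:main} fails.

Moreover, the Weierstrass function $f=\sum_{l\ge1}2^{-l}e_{4l}$ has $|a_i|\le2^{-i/4}$ but is not continuously differentiable, since the Fourier coefficients of its derivative would not tend to zero. For this kernel the conclusion of Theorem~\ref{thm:main} does not imply smoothness, while Theorem~\ref{thm:smooth} still applies.

\section{The proof and related work}\label{sec:related}

The shortest route we know in the literature to both conclusions consists of three separate arguments. We discuss each one and what replaces it here.

\head{Eigenvalues of smooth kernels.} The decay of $\lambda_i$ is quoted in~\cite{MB17} from K\"uhn~\cite{Kuh87}, whose theorem also treats finite smoothness. The elementary approach, due to Weyl~\cite{Wey12}, builds a finite rank approximation, bounds its error and applies an eigenvalue perturbation inequality. The use of Fourier series for this purpose is classical; see~\cite{Smi37,WZ15}. Belkin~\cite{Bel18} obtains measure-independent bounds for a class of radial kernels by combining the same perturbation inequality with an error estimate for scattered data interpolation.

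Eq.~\ref{eq:count} is Weyl's dimension count applied directly to the Fourier series, and we claim no new idea in that line. Written this way it needs no approximating operator and no separate perturbation lemma.

\head{Convergence rates of gradient descent.} Ma and Belkin bound the multipliers $(1-\eta\lambda_i)^{2t}$ from below beyond a spectral threshold, pass to an auxiliary set $\mathcal{CR}'_t$, and convert the threshold into an index. Eq.~\ref{eq:test} replaces these steps, and it applies to test functions that are not eigenfunctions.

Linear growth of the iterates is a familiar observation, used for the RKHS norm in~\cite{Bel18}. After optimization over $\epsilon$, Eq.~\ref{eq:test} takes the form $|\ip f\varphi|\le C\|\K\varphi\|^{\nu}\|\varphi\|^{1-\nu}$. This is the variational source condition of Andreev et al.~\cite{AEH14}. Andreev~\cite{And15} relates it to convergence rates of the Landweber iteration through interpolation spaces and spectral measures, and the splitting of $f$ in Lemma~\ref{lem:test} is the usual one in that theory. We need only one implication, which follows from the iteration itself.

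\head{Smoothness of the target.} Smale and Zhou~\cite{SZ03} describe the functions approximable at a polynomial rate by balls of an RKHS as an interpolation space. For a smooth kernel on a regular domain with density bounded below, such functions are known to be smooth; see \cite[Chapter~6]{CZ07}. Under those conditions the statement of Theorem~\ref{thm:smooth} is thus essentially known. That route embeds the RKHS in Sobolev spaces, interpolates, and applies Sobolev embedding. Our proof is a second substitution into Lemma~\ref{lem:test}, using the expansion already made for Theorem~\ref{thm:main}.

\section{Conclusion and perspective}

The limited reach of gradient descent follows from Eq.~\ref{eq:fourier} and Eq.~\ref{eq:test}. Testing against eigenfunctions gives the theorem of Ma and Belkin, and testing against localized waves gives smoothness. More generally, any function that correlates with the target and is nearly annihilated by $\K$ gives a lower bound on the number of iterations. Checking such a bound takes one application of the kernel operator, which may be useful when the spectrum is too expensive to compute.

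\appendix
\section{Eigenvalues of analytic kernels}

Theorem~1 of~\cite{MB17} quotes two eigenvalue estimates. The first, super-polynomial decay, is proved by Eq.~\ref{eq:count}. The second is $\lambda_i\le C'\exp(-Ci^{1/p})$ for smooth radial kernels. It is not needed for the main theorem, but the same dimension count proves it for every kernel that is real analytic near $\Omega\times\Omega$, including the Gaussian and Cauchy kernels.

\head{The upper bound.} After shrinking $V$, Cauchy's estimates give constants $A,B$ with $|\partial_z^\beta k(x,z)|\le BA^{|\beta|}\beta!$ for $x\in\Omega$ and $z\in V$. Partition $\Omega$ into $J$ Borel sets of diameter less than both $1/(2pA)$ and the distance from $\Omega$ to the complement of $V$. On each set, expand $k(x,\cdot)$ about one of its points. There are at most $p^r$ multi-indices of order $r$, so the Taylor polynomial of degree $r-1$ has error at most $B2^{-r}$ on that set.

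The piecewise polynomials of degree less than $r$ form a space of dimension at most $Jr^p$. If $i>Jr^p$, some unit vector $g\in\operatorname{span}(e_1,\dots,e_i)$ is orthogonal to this space, and
$$
\lambda_i\le\|\K g\|\le\sup_{x\in\Omega}|\ip{k(x,\cdot)}{g}|\le B2^{-r}.
$$
Taking the largest such $r$ gives the estimate.

\head{Infinite differentiability is not enough.} On $[0,2\pi]$ with the uniform measure, the kernel $1+2\sum_{m\ge1}e^{-\sqrt m}\cos m(x-z)$ is smooth and depends only on $|x-z|$, yet $\lambda_{2m}=e^{-\sqrt m}$. Adding a Gaussian makes it strictly positive definite on $\mathbb{R}$ and can only increase the eigenvalues. The second estimate must therefore be read with a hypothesis stronger than infinite differentiability, as it is in~\cite{Bel18}.

\end{document}
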